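\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE\bf Minimax Regret of Collaborative Multi-agent Stochastic Linear Bandits on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ agents on a graph who play a common action in a $d$-dimensional stochastic linear bandit. Their reward parameters differ, and regret is measured against the average parameter. A randomly selected agent chooses each action, and a round spent on communication earns no reward. The known regret bound for this problem multiplies $\sqrt T$ by a factor that grows as the spectral gap shrinks. We show that on every graph the minimax regret is $\min\{T,\sigma d\sqrt{T/N}+\Psi\}$ up to logarithmic factors, where $\sigma$ is the noise level and $\Psi$ is an explicit function of the neighborhood sizes. Our algorithm does not know the graph and sends one scalar per agent per communication round. Every connected graph has $\Psi=\mathcal O(d+(d^2N)^{1/3})$, and cycles attain this order. The network cost can therefore be far below the diameter.
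\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a learner repeatedly chooses a vector and receives a noisy linear function of it. The learner competes for $T$ rounds with the best fixed vector.

Moradipari, Ghavamzadeh and Alizadeh \cite{MGA} introduced a collaborative version. Each of $N$ agents has a private reward parameter, all agents play the action of one randomly selected agent, and the objective is the average reward. Neighbors can exchange information, but they forgo a round of reward to do so. Let $\lambda_2$ be the second largest eigenvalue in modulus of the gossip matrix, and let $\tau=1+1/\sqrt{\log(1/|\lambda_2|)}$. Apart from logarithms, Theorem IV.2 of \cite{MGA} bounds the regret of their algorithm MA-LinUCB by
\begin{equation}\label{eq:old}
\big(\sigma d/\sqrt N+SL\sqrt d\big)\sqrt{\tau T}+\tau ,
\end{equation}
where $S$ and $L$ bound the norms of the parameters and the actions. On a cycle $\tau$ is of order $N$, which cancels the gain from averaging $N$ observations.

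As an example, suppose that many districts share one electricity tariff, and that each day a randomly chosen district sets it. A district sees only the response of its own customers, but all districts see the tariff. When several tariffs are almost equally good, the choice among them can carry information to the whole network at almost no cost. It may then be enough for districts to confer locally.

Our contribution is to determine how much this saves on every network. Let $B_r(i)$ be the set of agents within distance $r$ of agent $i$, and define
\begin{equation}\label{eq:psi}
\begin{aligned}
\Gamma(r)&=\sum_{i=1}^N\min\Big\{\frac1{|B_r(i)|},\frac{T}{dN}\Big\},\\
\Psi&=\min_{r\in\{0,1,2,\dots\}}\big\{r+d\sqrt{\Gamma(r)}\big\}.
\end{aligned}
\end{equation}
We give an algorithm whose regret is $\mathcal O(\sigma d\sqrt{T/N}+\Psi\log^4(NT))$ at any fixed confidence level. The first term has no graph dependence and no logarithm, and it is optimal up to a constant. We also prove that $\Psi$ is necessary, up to logarithms, on \emph{each} graph, even with messages of unlimited size. As a special case, agents who send no messages at all already match or improve \eqref{eq:old} up to logarithms.

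\subsection{Related work}

\textbf{Linear Bandits.} MA-LinUCB builds on the optimistic algorithm of \cite{APS}. We use phased elimination instead \cite[Ch.~22]{LS}. For one learner, \cite{elim} shows that elimination attains the rate $\mathcal O(d\sqrt T)$ without logarithms. Our exploration design is the local-search spanner of \cite{BMV}.

\textbf{Multi-agent Bandits.} The model of \cite{MGA} extends the finite-armed model of \cite{SRJ}. Its constrained versions \cite{AOML,cons} also run consensus after every new action and keep a multiplicative spectral factor. We know of no better bound for this model than \eqref{eq:old}, and of no graph-dependent lower bound. Additive network costs are known when agents share one parameter and communicate for free \cite{MKR,AT}. For heterogeneous adversarial linear bandits with $K$ actions, \cite{QZC} obtains $\widetilde{\mathcal O}(\sqrt{(\rho^{-1/2}+1/N)dT})$, where $\rho$ is the spectral gap. In \cite{LZJ}, a server runs phased elimination on feedback from sampled clients. In our setting there is no server that receives feedback. A trade-off in the communication radius appears for homogeneous adversarial bandits in \cite{CGMM}.

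\textbf{Signaling and Distributed Computation.} Encoding messages in actions is familiar from multi-player bandits with collisions \cite{BP}. Here the sender is anonymous and changes at random in every round. The closest relative of $\Psi$ is the neighborhood quality of \cite{CHLS}, which governs information dissemination in networks with local links and a narrow global channel. We borrow exponential-shift clustering from \cite{MPX,EN}, error feedback from \cite{Seide}, and ball growing from \cite{Aw}. Our lower bound adapts the hide-and-seek problem of \cite{Sh}, and uses the product structure of blackboard protocols as in \cite{BGMNW}.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\|x\|_V^2=x^\top Vx$, and $e_k$ for the $k$-th coordinate vector. The positive and negative parts of a vector $y$ are $y_+$ and $y_-$. Unsubscripted logarithms are natural. The constant $c$ and the constants in $\mathcal O(\cdot)$ are absolute.

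\section{Problem Setting}

The agents are the vertices $\mathcal V=[N]$ of an undirected graph $G$, which need not be connected. The action set $\mathcal D\subset\mathbb R^d$ is compact and nonempty, and the horizon is $T\ge d$. Each round is an action round or a communication round, according to a rule that depends on the earlier round types and actions.

\textbf{Local and Global Bandit Problems.} In an action round $t$, a coordinator selects an agent uniformly at random, independently of the past. That agent chooses $x_t\in\mathcal D$. Every agent $i$ sees $x_t$ and its own reward $\ip{x_t}{\theta^i_\star}+\xi^i_t$. The other agents need not learn who was selected, and the coordinator performs no computation. A communication round earns nothing, and we set $x_t=0$ in such a round. Let $\mu_\star=\frac1N\sum_i\theta^i_\star$, and let $x_\star$ maximize $\ip{x}{\mu_\star}$ over $\mathcal D$. The regret is
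\[
R(T)=\sum_{t=1}^T\ip{x_\star-x_t}{\mu_\star}.
\]

\textbf{Network Structure.} In a communication round, each agent sends one real number to all its neighbors. An agent knows $N$, $T$, $\sigma$, $\mathcal D$, its own index and the indices of its neighbors. It needs no spectral information and no shared randomness.

\begin{assumption}\label{a:noise}
Given the past and $x_t$, the noises $\xi^1_t,\dots,\xi^N_t$ are independent and satisfy $\E e^{p\xi^i_t}\le e^{p^2\sigma^2/2}$ for all real $p$, where $\sigma\in[0,1]$.
\end{assumption}

\begin{assumption}\label{a:bound}
$|\ip{x}{\theta^i_\star}|\le1$ for all $x\in\mathcal D$ and $i\in\mathcal V$.
\end{assumption}

Independence across agents is implicit in the factor $1/\sqrt N$ of \cite{MGA}. The unit bounds are a normalization. Under the norm bounds of \cite{MGA} and any $\sigma$, divide the rewards by $\max\{1,\sigma,SL\}$. This leaves the first term of our regret bound unchanged and multiplies the second by that number.

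\section{Algorithm Description}

We call our algorithm MA-PES, for multi-agent phased elimination with signaling. Episode $\ell$ has an active set $A_\ell\subseteq\mathcal D$ and an accuracy $\epsilon=2^{-\ell}$. It consists of a clustering phase, an exploration phase and a signaling phase. The active set and the schedule depend only on past actions, so all agents agree on them. Ties are broken by a fixed common rule.

Given $\delta\in(0,1)$, set
\begin{align*}
\Lambda&=\lceil4\log(4NT/\delta)\rceil,\qquad Y=2\sqrt\Lambda,\\
\kappa&=\min\{d,\log|\mathcal D|\}+\log(e/\delta),\\
\epsilon_\star&=\max\{\sigma\sqrt{d\kappa/(NT)},\,1/T\},\\
\ell_\star&=\max\{0,\lceil\log_2(1/\epsilon_\star)\rceil\}.
\end{align*}
Let $Q$ be the power of two in $[6d,12d)$.

When $|A_\ell|\ge2$, put $b=\min\{Q,\lfloor\log_2|A_\ell|\rfloor\}$ and label $2^b$ distinct active actions by the strings in $\{0,1\}^b$. A selected agent \emph{announces} up to $b$ bits by choosing the corresponding action. We will see that an announcement costs at most $8\epsilon$ in regret. A communication round costs at most $1$.

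\textbf{Clustering Phase.} We use the following form of the clustering in \cite{MPX,EN}.

\begin{lemma}\label{l:cluster}
For any integer $r\ge1$, the agents can build a random partition into clusters in $\mathcal O(r\Lambda)$ communication rounds, with two properties.

(a) For each $i$, the ball $B_r(i)$ lies in one cluster with probability at least $1/8$.

(b) If each agent holds a vector in $\mathbb R^Q$, all agents can learn the sums over their own clusters in $\mathcal O(r\Lambda+Q)$ communication rounds.
\end{lemma}

\begin{proof}
Let $H=r\Lambda$. Each agent $v$ draws $\zeta_v$ from the exponential law with mean $r$, conditioned on $\zeta_v<H$. Starting from $f_i=\zeta_i$, the agents repeat $f_i\leftarrow\max\{f_i,\max_{j\sim i}f_j-1\}$ for $H$ rounds. This gives $f_i=\max_v(\zeta_v-\dist(i,v))$. The maximizer is almost surely unique, and agents with the same maximizer form a cluster. If $f_i>\zeta_i$, agent $i$ takes as its parent a neighbor $j$ with $f_j=f_i+1$. Such a neighbor exists, has the same maximizer, and is one step closer to it. Each cluster is thus spanned by a tree of depth less than $H$. The agents learn their children and depths in $\mathcal O(H)$ further rounds.

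For (b), an agent of depth $k$ sends coordinate $h$ of its subtree sum in round $H-k+h$. The totals return down the tree in the same pipelined way.

For (a), suppose the maximizer for $i$ beats every other vertex by more than $2r$. It is then the maximizer for all of $B_r(i)$. An unconditioned exponential variable with mean $r$ satisfies $\PP(\zeta>p+2r)\ge e^{-2}\PP(\zeta>p)$ for all real $p$. Apply this to $\zeta_v$ given the other variables, and sum over $v$. The margin exceeds $2r$ with probability at least $e^{-2}$. Conditioning on $\max_v\zeta_v<H$ loses at most $Ne^{-\Lambda}\le1/256$.
\end{proof}

The phase runs trials with $r=d,2d,4d,\dots$ until one is accepted. A trial uses
\[
n=r/\epsilon,\qquad s=dN/n,\qquad w_0=r\epsilon/d .
\]
The agents build $8\Lambda$ independent partitions, called \emph{layers}, and compute the cluster sizes. A cluster is \emph{large} if it has at least $s$ members. Let $U$ be the set of agents that are in no large cluster in any layer, and let $w=|U|/N$. For $3n\Lambda$ rounds, the selected agent announces whether it is in $U$. The trial is accepted if the fraction of positive answers is at most $2w_0$. The rest of the episode uses the quantities of the accepted trial.

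\textbf{Exploration Phase.} The agents explore a spanner of the active set \cite{BMV}.

\begin{lemma}\label{l:span}
For each compact $A\subset\mathbb R^d$ with $|A|\ge2$, there are $z_1,\dots,z_{3d}\in A$ and a linear map $\phi$ such that $x=\sum_h\phi_h(x)z_h$ and $\|\phi(x)\|_2^2\le1/2$ for all $x\in A$.
\end{lemma}

\begin{proof}
Work in the span of $A$, of dimension $k\le d$. Choose the $z_h$ to maximize $\det V$, where $V=\sum_hz_hz_h^\top$. Put $\phi_h(x)=z_h^\top V^{-1}x$, so that $\|\phi(x)\|_2^2=\|x\|_{V^{-1}}^2$. Replacing $z_h$ by $x\in A$ cannot increase the determinant. Hence
\[
(1+\|x\|^2_{V^{-1}})(1-\|z_h\|^2_{V^{-1}})+\phi_h(x)^2\le1 .
\]
Summing over $h$ gives $\|x\|^2_{V^{-1}}\le k/(3d-k+1)\le1/2$.
\end{proof}

Apply the lemma to $A_\ell$, and play each $z_h$ exactly
\[
m_\ell=1+\big\lfloor32\sigma^2(5\kappa+\ell_\star-\ell)/(N\epsilon^2)\big\rfloor
\]
times. Let $y^i\in\mathbb R^{3d}$ list the empirical mean rewards of agent $i$. Padding with zeros to length $Q$, define
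\[
u^i=(y^i_+,y^i_-,0)/Y,\qquad g(x)=(\phi(x),-\phi(x),0),
\]
where $u^i$ is clipped to $[0,1]^Q$. Note that $\|g(x)\|_2\le1$ on $A_\ell$.

\textbf{Signaling Phase.} This phase produces two public vectors $\hat u_1,\hat u_2\in\mathbb R^Q$, both initially zero. They estimate the contributions of $\mathcal V\setminus U$ and of $U$ to $\frac1N\sum_iu^i$.

\emph{Voting.} The layers are processed in turn. In a given layer, agent $i$ starts with residual $\rho^i=u^i$ if this is the first layer in which its cluster is large. Otherwise it starts with $\rho^i=0$. Let $n_1=\lceil27\Lambda n/d\rceil$. For $j=0,\dots,8\Lambda-1$, the agents run the following stage with $\beta=(3/4)^j$.
\begin{enumerate}
\item Each large cluster $C$ computes its mean residual $\bar\rho^C$ by Lemma~\ref{l:cluster}(b).
\item For each $h\in[Q]$ there are $n_1$ action rounds. The selected agent announces $1$ if it is in a large cluster $C$ with $\bar\rho^C_h>\beta/2$, and $0$ otherwise.
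\item Each announced $1$ adds $3\beta/(8n_1)$ to coordinate $h$ of $\hat u_1$. The agent who announced it subtracts $3N\beta/(8n_1)$ from $\rho^i_h$.
\end{enumerate}
The means $\bar\rho^C$ are held fixed within a stage. A cluster cannot control how often its members are selected, but the residuals record this, and the next stage corrects for it.

\emph{Sampling.} Let $v^i=u^i$ for $i\in U$ and $v^i=0$ otherwise. The agents run $n_2=10^6\Lambda^2n$ queries. In the first $\log_2Q$ rounds of a query, each selected agent announces $b$ fresh fair bits. These define $b$ independent uniform indices $h_1,\dots,h_b\in[Q]$. The next selected agent $a$ is the \emph{respondent}. It announces $b$ independent bits with means $v^a_{h_1},\dots,v^a_{h_b}$. If the $j$-th bit is $1$, then $Q/(bn_2)$ is added to coordinate $h_j$ of $\hat u_2$.

At the end of the episode, every agent forms the linear estimate $\hat f(x)=Y\ip{g(x)}{\hat u_1+\hat u_2}$. Algorithm~\ref{alg} summarizes the procedure. It stops at round $T$ wherever it is.

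\begin{algorithm}
\caption{MA-PES}\label{alg}
$A_1\leftarrow\mathcal D$\;
\For{$\ell=1,\dots,\ell_\star$}{
\lIf{$|A_\ell|=1$}{exit the loop}
Run trials $r=d,2d,\dots$ until one is accepted\;
Play each spanner point of $A_\ell$ for $m_\ell$ rounds\;
Run voting and sampling, and form $\hat f$\;
$A_{\ell+1}\leftarrow\{x\in A_\ell:\hat f(x)\ge\max_{A_\ell}\hat f-2\cdot2^{-\ell}\}$\;
}
Play an active action until round $T$\;
\end{algorithm}

\section{Regret Analysis}

We first state that the clustering phase finds a suitable radius without knowing $G$, and that the public estimates are accurate.

\begin{theorem}\label{t:conf}
Under Assumptions~\ref{a:noise} and~\ref{a:bound}, the following hold with probability at least $1-\delta$.

(a) Every trial that is started has $r\le2\Psi$.

(b) In every completed episode $\ell$, we have $|\hat f(x)-\ip{x}{\mu_\star}|\le2^{-\ell}$ for all $x\in A_\ell$.
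\end{theorem}

This leads to the regret bound.

\begin{theorem}\label{t:up}
Under Assumptions~\ref{a:noise} and~\ref{a:bound}, on every graph, MA-PES satisfies
\[
R(T)=\mathcal O\Big(\sigma\sqrt{d\kappa T/N}+\Psi\log^4(4NT/\delta)\Big)
\]
with probability at least $1-\delta$, where $\kappa=\min\{d,\log|\mathcal D|\}+\log(e/\delta)$.
\end{theorem}

The matching lower bound holds for a larger class of algorithms. The agents may know $G$, share randomness, send arbitrary messages and see who is selected. In each round, the selected agent may also decide whether to act or to call a communication round.

\begin{theorem}\label{t:low}
Fix any graph $G$, any $T\ge d\ge2$ and any $\sigma\in[0,1]$. For every algorithm in this class, there are instances satisfying Assumptions~\ref{a:noise} and~\ref{a:bound} with

(a) $\mathcal D=[-1,1]^d$ and $\E R(T)\ge c\min\{T,\sigma d\sqrt{T/N}\}$;

(b) $\mathcal D=\{e_1,\dots,e_d\}$, no noise, and
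\[
\E R(T)\ge c\,\Psi/\log^2(2dN).
\]
\end{theorem}

\begin{remark}
Since $R(T)\le2T$ always, we may take $\delta=1/(2T)$ in Theorem~\ref{t:up} to bound the expected regret. On every graph, the minimax expected regret over action sets and instances satisfying our assumptions is therefore
\[
\widetilde\Theta\big(\min\{T,\ \sigma d\sqrt{T/N}+\Psi\}\big),
\]
where only logarithms of $N$ and $T$ are hidden.
\end{remark}

\begin{remark}
The agents can run MA-PES as if $G$ had no edges and skip all communication rounds. Then $\Psi=\min\{\sqrt{dT},d\sqrt N\}$, so the regret is
\[
\widetilde{\mathcal O}\big(\sigma d\sqrt{T/N}+\min\{\sqrt{dT},d\sqrt N\}\big).
\]
This improves on \eqref{eq:old} by a factor of at least $\sqrt\tau$, up to logarithms, without any messages.
\end{remark}

\subsection{Proof of Theorem~\ref{t:conf}}

We use the multiplicative Chernoff bounds and Bernstein's inequality. The latter says that a sum of independent centered variables, bounded by $M$ and with total variance at most $V$, exceeds $\sqrt{2Vp}+Mp$ in absolute value with probability at most $2e^{-p}$. We also use that the unit sphere of $\mathbb R^k$ has a $1/2$-net of size at most $5^k$. The norm of any vector is at most twice its largest inner product with this net.

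A \emph{block} is a trial, an exploration phase, a run of $n_1$ voting rounds, or a whole sampling routine. Its length is known when it starts. Below we attach bad events to each block that will end by round $T$. Their total probability, given the past, is at most $4NQe^{-\Lambda}$ per block. There are at most $T$ blocks, so a bad event occurs with probability at most $48NT^2e^{-\Lambda}\le\delta/2$. One further family of events, in Step~2, has total probability at most $\delta/2$. We argue outside all these events.

\emph{Step 1: the trials.} By Lemma~\ref{l:cluster}(a), except with probability $N(7/8)^{8\Lambda}\le Ne^{-\Lambda}$, every ball $B_r(i)$ lies within one cluster in some layer. Then
\begin{equation}\label{eq:U}
i\in U\ \Longrightarrow\ |B_r(i)|<s .
\end{equation}
The poll has $3n\Lambda$ rounds, and $3n\Lambda w_0=3\Lambda r^2/d\ge3\Lambda$. By the Chernoff bounds, except with probability $e^{-\Lambda}$, it accepts if $w\le w_0$ and rejects if $w>4w_0$. So an accepted trial has
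\begin{equation}\label{eq:w}
w\le4r\epsilon/d .
\end{equation}

Consider a completed trial with $r\ge\Psi$. It has $n\le T$, so $s\ge dN/T$. By \eqref{eq:U}, each $i\in U$ contributes at least $1/s$ to $\Gamma(r)$. If $r_\star$ attains the minimum in \eqref{eq:psi}, then $r\ge r_\star$, and so $\Gamma(r)\le\Gamma(r_\star)\le(r/d)^2$. Therefore
\[
w\le\frac sN\,\Gamma(r)\le\frac{d\epsilon}{r}\cdot\frac{r^2}{d^2}=w_0 ,
\]
and the trial is accepted. Thus in each episode no trial follows one with $r\ge\Psi$. Since $T\ge d$, we have $\Gamma\ge1$ and $\Psi\ge d$. Part (a) follows.

\emph{Step 2: exploration.} We have $\Lambda\ge6$, so $Y\ge1+\sqrt{2\Lambda}$. Except with probability $6dNe^{-\Lambda}$, all $|y^i_h|\le Y$ and no clipping occurs. Write $\frac1N\sum_iy^i_h=\ip{z_h}{\mu_\star}+\bar\xi_h$. Then
\begin{equation}\label{eq:ideal}
Y\Big\langle g(x),\frac1N\sum_iu^i\Big\rangle=\ip{x}{\mu_\star}+\ip{\phi(x)}{\bar\xi}.
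\end{equation}
If $\sigma=0$, the last term vanishes. Otherwise, the inner product of $\bar\xi$ with any fixed vector of norm at most $1$ is sub-Gaussian with variance proxy $\sigma^2/(Nm_\ell)$.

Let $\kappa_0=\min\{d,\log|\mathcal D|\}$. Take as test vectors the set $\phi(A_\ell)$ if $\log|\mathcal D|\le d$, and a $1/2$-net of the unit sphere of $\mathbb R^{3d}$ otherwise. There are at most $e^{5\kappa_0}$ test vectors. The probability that one of them has inner product with $\bar\xi$ above $\epsilon/4$ in absolute value is at most
\[
2e^{5\kappa_0-Nm_\ell\epsilon^2/(32\sigma^2)}\le2(\delta/e)^5e^{-(\ell_\star-\ell)} .
\]
These bounds sum to at most $\delta/2$ over the episodes. Outside these events, the last term of \eqref{eq:ideal} has absolute value at most $\epsilon/2$ on $A_\ell$.

\emph{Step 3: voting.} In a run of $n_1$ voting rounds, let $X_C$ be the number of selections from a large cluster $C$. It is binomial with mean $n_1|C|/N\ge27\Lambda$. Except with probability $2Ne^{-\Lambda}$, we have $X_C/\E X_C\in[2/3,4/3]$ for all large clusters.

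We claim that $\bar\rho^C\in[0,\beta]^Q$ at the start of every stage. This holds for $\beta=1$. A coordinate that is at most $\beta/2$ does not change during the stage. A coordinate in $(\beta/2,\beta]$ decreases by
\[
\frac{3N\beta X_C}{8n_1|C|}=\frac{3\beta}8\cdot\frac{X_C}{\E X_C}\in[\beta/4,\beta/2].
\]
In both cases it ends in $[0,3\beta/4]$, which proves the claim.

Within a layer, the updates preserve $\hat u_1+\frac1N\sum_i\rho^i$. Agents outside large clusters have zero residual. So each layer leaves an error of at most $(3/4)^{8\Lambda}\le e^{-2\Lambda}$ in each coordinate. Each $i\notin U$ contributes $u^i$ in exactly one layer. Hence
\begin{equation}\label{eq:vote}
Y\Big\|\hat u_1-\frac1N\sum_{i\notin U}u^i\Big\|_2\le8Y\Lambda\sqrt Q\,e^{-2\Lambda}\le\frac1{8T}\le\frac\epsilon4 .
\end{equation}
Here we used $Q\le12T$, $e^\Lambda\ge256T^4$, $e^\Lambda\ge2\Lambda^{3/2}$ and $\epsilon\ge1/(2T)$.

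\emph{Step 4: sampling.} Let $\bar v=\frac1N\sum_iv^i$. Let $\tilde v$ be the average of $v^a$ over the $n_2$ respondents, and let $n_U$ be the number of queries whose respondent is in $U$. Put
\[
\eta=\sqrt{Qw\Lambda/n_2}+Q\Lambda/n_2 .
\]
For a uniform agent $a$, the variable $v^a_h$ lies in $[0,1]$ and has variance at most $w$. Apply Bernstein's inequality to $n_U$ and to each coordinate of $\tilde v$. Except with probability $(2Q+2)e^{-\Lambda}$,
\[
n_U\le2wn_2+2\Lambda,\qquad\|\tilde v-\bar v\|_2\le2\eta .
\]

Now condition on the respondents, and fix a vector $g$ with $\|g\|_2\le1$. The quantity $bn_2\ip{g}{\hat u_2}$ has mean $bn_2\ip{g}{\tilde v}$. It is a sum of $bn_U$ independent terms $Qg_h\chi$, where $h$ is a uniform index and $\chi$ is the announced bit. Each term has absolute value at most $Q$ and second moment at most $Q$. Apply Bernstein's inequality with $p=\Lambda+2b\le2b\Lambda$. Except with probability $2e^{-\Lambda-2b}$,
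\[
|\ip{g}{\hat u_2-\tilde v}|\le\frac{2\sqrt{n_UQ\Lambda}+4Q\Lambda}{n_2}\le6\eta .
\]
If $b<Q$, then $|A_\ell|<2^{b+1}\le e^{2b}$, and we take a union bound over $g(A_\ell)$. If $b=Q$, we take it over a $1/2$-net of size $5^Q\le e^{2b}$. In both cases, except with probability $2e^{-\Lambda}$,
\[
\sup_{x\in A_\ell}|\ip{g(x)}{\hat u_2-\bar v}|\le12\eta+2\eta=14\eta .
\]
Thus a larger active set needs a larger union bound, but it also carries proportionally more bits per round.

By \eqref{eq:w}, $Qw\le48n\epsilon^2$. Also $Q\le12r=12n\epsilon$. The choice of $n_2$ gives $\sqrt\Lambda\,\eta\le0.007\epsilon$, so $14Y\eta\le\epsilon/4$. Combining this with \eqref{eq:ideal} and \eqref{eq:vote} proves part (b). \hfill$\square$

\subsection{Proof of Theorem~\ref{t:up}}

If $\ell_\star=0$, then $R(T)\le2T\epsilon_\star$ and the bound holds. Otherwise $\epsilon_\star/2<2^{-\ell_\star}\le\epsilon_\star$, and we work on the event of Theorem~\ref{t:conf}.

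By part (b), $x_\star$ is never eliminated, and every action in $A_{\ell+1}$ has gap at most $4\cdot2^{-\ell}$. All gaps are at most $2$. So every action round in episode $\ell$ costs at most $8\cdot2^{-\ell}$. The rounds after the loop cost at most $4T\epsilon_\star$ in total, and they cost nothing if the loop was exited early.

The exploration phases cost at most
\begin{align*}
\sum_{\ell\le\ell_\star}24d\,m_\ell2^{-\ell}
&\le24d+\frac{768d\sigma^2}N\sum_{\ell\le\ell_\star}(5\kappa+\ell_\star-\ell)2^\ell\\
&=\mathcal O\Big(d+\frac{d\sigma^2\kappa}{N\epsilon_\star}\Big)=\mathcal O(d+T\epsilon_\star).
\end{align*}

For the other phases, recall that $n\epsilon=r$ and $Q=\mathcal O(r)$. A trial uses $\mathcal O(r\Lambda^2)$ communication rounds and $3n\Lambda$ action rounds. Voting has $64\Lambda^2$ stages, each with $\mathcal O(r\Lambda)$ communication rounds and $Qn_1=\mathcal O(n\Lambda)$ action rounds. Sampling uses $\mathcal O(n\Lambda^3)$ action rounds. The radii double from trial to trial, and part (a) bounds them by $2\Psi$. So these phases cost $\mathcal O(\Psi\Lambda^3)$ per episode, including an episode cut short by the horizon.

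There are $\ell_\star\le\Lambda$ episodes. Finally, $d\le\Psi$ and $T\epsilon_\star\le\sigma\sqrt{d\kappa T/N}+1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{t:low}}

\emph{Part (a).} We use \cite[Theorem~24.1]{LS}. With action set $[-1,1]^d$ and standard Gaussian noise, every single-agent policy has expected regret at least $cd\sqrt T$ for some parameter in $\{\pm T^{-1/2}\}^d$.

We may assume $\sigma>0$. Let $\sigma'=\min\{\sigma,\sqrt{NT}/d\}$. Give all agents the same parameter in $\{\pm\sigma'/\sqrt{NT}\}^d$, with Gaussian noise of variance $\sigma'^2$. Both assumptions hold. The average reward in a round is a sufficient statistic and has variance $\sigma'^2/N$. A single learner who sees it can simulate the network, playing $0$ in communication rounds. Rescaling the cited bound gives $\E R(T)\ge c\sigma'd\sqrt{T/N}$.

On these instances $R(T)\le2\sigma'd\sqrt{T/N}$ always. So the lower bound also holds with constant probability, with a smaller $c$.

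\emph{Part (b).} First give all agents the parameter $e_k$, with $k$ uniform. Until $e_k$ is played, all rewards are zero and each round costs $1$. With probability at least $1/2$, it is not played in the first $\lfloor d/2\rfloor$ rounds. So some instance has
\begin{equation}\label{eq:base}
\E R(T)\ge d/6 .
\end{equation}
For the main construction, put
\begin{gather*}
J=1+\lceil\log_2N\rceil,\qquad\nu=\log(8d),\\
r'=\lfloor\Psi/2\rfloor,\qquad r=\lfloor r'/(2J)\rfloor .
\end{gather*}
Then $r+1\ge\Psi/(4J)$ and $d\sqrt{\Gamma(r')}\ge\Psi-r'\ge\Psi/2$.

\emph{Step 1: separated groups.} Let $s_0=\max\{1,dN/T\}\le N$, so that $\Gamma(r')=\sum_i1/\max\{|B_{r'}(i)|,s_0\}$. Split this sum into $J$ dyadic classes according to the denominator. For some $s\ge s_0$, the set $U=\{i:|B_{r'}(i)|\le s\}$ then satisfies $|U|/s\ge\Gamma(r')/(2J)$.

Start with $\mathcal V'=\mathcal V$. While there is some $v\in U\cap\mathcal V'$, take the least $q\in\{0,2r,4r,\dots\}$ with
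\[
|B_{q+2r}(v)\cap\mathcal V'|\le2|B_q(v)\cap\mathcal V'| .
\]
Declare $B_q(v)\cap\mathcal V'$ a \emph{group}, and delete $B_{q+2r}(v)$ from $\mathcal V'$. Balls are always taken in $G$. The size can double at most $\log_2N$ times, so $q\le2rJ\le r'$.

The resulting groups $C_1,\dots,C_m$ have size at most $s$ and pairwise distance greater than $2r$. At most $2\sum_j|C_j|$ vertices are deleted. They include $U$ and the set $C^+$ of all vertices within distance $r$ of a group. Put $w_j=|C_j|/N$, $w=\sum_jw_j$ and $\alpha=s/N$. We obtain
\begin{equation}\label{eq:groups}
\begin{gathered}
w_j\le\alpha,\qquad\alpha\ge d/T,\qquad|C^+|\le2wN,\\
d\sqrt{w/\alpha}\ge d\sqrt{|U|/(2s)}\ge\Psi/(4\sqrt J).
\end{gathered}
\end{equation}
If $w/\alpha<1024\nu^2$, then $d\ge\Psi/(128\nu\sqrt J)$, and \eqref{eq:base} finishes the proof. Assume from now on that $w/\alpha\ge1024\nu^2$, and set
\[
\gamma=\sqrt{\frac{32\alpha\nu}w},\qquad t_0=\Big\lfloor\frac d{1024\alpha\nu^2}\Big\rfloor,\qquad\Delta=\frac{w\gamma}8 .
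\]
Then $\gamma\le1/2$, $1\le t_0\le T$ and $\Delta\le1/4$.

\emph{Step 2: the instances.} Draw independent signs $Z_{jk}$ for $j\in[m]$ and $k\in[d]$, and write $Z_j=(Z_{jk})_{k\in[d]}$. Agents in $C_j$ have parameter $\frac12\mathbf1+\frac14Z_j$. All other agents have parameter $\frac12\mathbf1$. A communication round therefore costs at least $1/4$, and no round has negative regret.

Under $\PP_0$ all signs are fair. Under $\PP_k$ the signs in column $k$ have mean $\gamma$ and the rest are fair. Since $\sum_jw_j^2\le\alpha w$, Hoeffding's inequality shows that a one-sided deviation of $\sum_jw_jZ_{jk'}$ by $w\gamma/4$ has probability at most $e^{-\nu}=1/(8d)$. So with $\PP_k$-probability at least $7/8$, the action $e_k$ beats every other action by at least $\Delta$.

\emph{Step 3: the information revealed.} Let $\omega$ collect all the randomness of the algorithm and the coordinator. It is independent of $Z$. Let $\Pi$ list the first $t_0$ decisions, each being one of the $d$ actions or a call to communicate. After the $(r+1)$-th call, replace all later entries by a fixed symbol.

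Before that call, induction over the rounds shows that the state of agent $i$ depends only on $\omega$, the earlier decisions, and the parameters in $B_r(i)$. This ball meets at most one group, and it meets none if $i\notin C^+$. So, given $\omega$ and the earlier entries, each entry of $\Pi$ depends on at most one $Z_j$, whose index is determined by $\omega$. This has two consequences.

First, given $\omega$, the set of arrays $Z$ that produce a given $\Pi$ is a product set over $j$. Hence the $Z_j$ are independent under $\PP_0$ given $(\omega,\Pi)$. Put $M_{jk}=\E_0[Z_{jk}\mid\omega,\Pi]$. Writing $P_k$ for the law of $(\omega,\Pi)$ under $\PP_k$, we get
\[
\frac{dP_k}{dP_0}=\E_0\Big[\prod_j(1+\gamma Z_{jk})\,\Big|\,\omega,\Pi\Big]=\prod_j(1+\gamma M_{jk}).
\]
We have $\E_0M_{jk}=0$, and $-\log(1+p)\le-p+p^2$ for $|p|\le1/2$. Thus
\[
\mathrm{KL}(P_0\|P_k)\le\gamma^2\sum_j\E_0M_{jk}^2 .
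\]

Second, only rounds whose selected agent is in $C^+$ contribute to the entropy $H(\Pi\mid\omega)$. By \eqref{eq:groups}, their expected number is at most $2wt_0$. A sign with mean $M$ has entropy at most $\log2-M^2/2$. Subadditivity of entropy then gives, under $\PP_0$,
\begin{align*}
\frac12\sum_{j,k}\E_0M_{jk}^2&\le I(Z;\Pi\mid\omega)\le H(\Pi\mid\omega)\\
&\le2wt_0\log(d+1).
\end{align*}
Combining the two consequences,
\[
\frac1d\sum_k\mathrm{KL}(P_0\|P_k)\le\frac{4\gamma^2wt_0\nu}d\le\frac18 .
\]

\emph{Step 4: the regret.} Let $E_k$ be the event that $\Pi$ has at most $r$ calls to communicate and contains $e_k$ more than $t_0/2$ times. These events are disjoint. By Pinsker's and Jensen's inequalities,
\[
\frac1d\sum_k\PP_k(E_k)\le\frac1d+\frac14\le\frac34 .
\]
So for some $k$, with $\PP_k$-probability at least $1/8$, the event $E_k$ fails and $e_k$ is best by a margin of $\Delta$. In that case there are either $r+1$ communication rounds, or at least $t_0/2$ rounds that each cost at least $\Delta$. Therefore
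\[
\E_kR(T)\ge\frac18\min\Big\{\frac{r+1}4,\frac{t_0\Delta}2\Big\}.
\]
We have $r+1\ge\Psi/(4J)$. By \eqref{eq:groups},
\[
t_0\Delta\ge c\,\nu^{-3/2}d\sqrt{w/\alpha}\ge\frac{c\,\Psi}{4\nu^{3/2}\sqrt J}.
\]
Both $J$ and $\nu$ are $\mathcal O(\log(2dN))$. Fixing a value of $Z$ that does at least as badly as the average completes the proof. \hfill$\square$

\section{Effect of the Network}

We now evaluate $\Psi$ in place of a numerical comparison. Every connected graph satisfies
\[
\Psi\le\min\big\{\sqrt{dT},\ d+\operatorname{diam}(G),\ d+2(d^2N)^{1/3}\big\}.
\]
The first two bounds come from $r=0$ and $r=\operatorname{diam}(G)$. For the third, $|B_r(i)|\ge\min\{r+1,N\}$ gives $\Gamma(r)\le1+N/(r+1)$, and we take $r=\lfloor(d^2N)^{1/3}\rfloor$.

Accelerated gossip gives a polynomial of degree $\mathcal O(\tau\log(2N))$ in the gossip matrix that is within $1/(2N)$ of $\mathbf1\mathbf1^\top/N$ in operator norm \cite[Lemma~III.1]{MGA}. All entries of this polynomial are positive, so $\operatorname{diam}(G)=\mathcal O(\tau\log(2N))$. The spectral gap thus costs at most an additive $\widetilde{\mathcal O}(\tau)$.

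For $T\ge dN$, substituting the ball sizes in \eqref{eq:psi} gives the following orders. The constants for the torus depend on $k$.

\begin{center}
\begin{tabular}{lcc}
\hline
Graph & Diameter & Order of $\Psi$\\
\hline
Complete & $1$ & $d$\\
$k$-dimensional torus & $N^{1/k}$ & $d+(d^2N)^{1/(k+2)}$\\
Cycle & $N$ & $d+(d^2N)^{1/3}$\\
No edges & $\infty$ & $d\sqrt N$\\
\hline
\end{tabular}
\end{center}

For example, take a cycle with fixed $d\ge2$, $\sigma=1$ and $T\ge N$. The minimax regret is $\widetilde\Theta(\sqrt{T/N}+N^{1/3})$. The bound \eqref{eq:old} is of order $\sqrt{NT}$, and a single pass of information around the cycle already takes order $N$ rounds.

\section{Conclusion}

We determined the minimax regret of collaborative stochastic linear bandits on every graph, up to logarithmic factors. The statistical cost is that of one learner who sees the average reward. The network adds a term that balances local communication against signaling through nearly optimal actions.

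The logarithmic gap in the network term remains open. Our lower bound concerns the class of bounded local mean rewards, and Euclidean norm constraints might allow a better dependence on $d$. We have not optimized the constants or the running time. It would also be interesting to treat action sets that change over time, where the agents cannot maintain a common set of nearly optimal actions.

\end{document}
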